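# THE WORST-CASE CONVERGENCE EXPONENT OF ALTERNATING PROJECTIONS FOR DOUBLY STOCHASTIC INVERSE SINGULAR VALUE PROBLEMS WITH PRESCRIBED DIAGONAL

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen proposed alternating projections for constructing an $n\times n$ doubly stochastic matrix with given singular values and a given positive diagonal. We show that, with exact projections, the worst-case convergence exponent of this method is $2^{-\Theta(n^2)}$. For an absolute constant $c_0>0$ and every sufficiently large $n$, we construct an instance with an isolated solution and a nonempty open set of starting matrices from which the iterates converge to that solution no faster than $k^{-2^{-c_0n^2}}$. Conversely, every run converges, not necessarily to a solution, at the rate $O(k^{-6^{-4n^2}})$. The worst-case exponent in the error bound for the problem is also $2^{-\Theta(n^2)}$, although an instance consists of only $2n$ real numbers.

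**Keywords** Doubly stochastic matrix, inverse singular value problem, alternating projection method, lower bound, error bound.

**MSC(2010)** 65F18, 15B51, 90C30, 14P10.

## 1. Introduction

Inverse singular value problems ask for a matrix with a given structure and given singular values. The structure considered here is that of a doubly stochastic matrix, that is, a nonnegative square matrix whose row and column sums are all one. Chen [4] studied the following problem.

**DISVP-PE:** For data $\sigma_1\ge\dots\ge\sigma_n\ge0$ and $g_1,\dots,g_n>0$, construct a doubly stochastic matrix with singular values $\sigma_1,\dots,\sigma_n$ and diagonal entries $g_1,\dots,g_n$.

Following Orsi [17] and Wu and Lin [20], Chen applied alternating projections. The analysis in [4] produces a subsequence converging to a solution whenever the gap between the two projections tends to zero. It gives no rate, while the experiments reach very small residuals for $n$ up to $4000$. We ask which rate can be guaranteed under the same hypothesis.

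Alternating projections converge locally linearly for transversal manifolds [14]. For tangential intersections, Łojasiewicz inequalities give rates $O(k^{-\rho})$ with an unspecified $\rho>0$ [1,15], and explicit exponents are known for convex semialgebraic sets [3]. Ochiai, Sekiguchi and Waki [16] found the exact rate $k^{-1/(2d-2)}$ for a line that touches a convex hypersurface to order $d$.

For semidefinite feasibility with $n\times n$ matrices, the worst error bound exponent is $2^{-(n-1)}$; see Sturm [19] and [9, Section 4.5]. For rank-constrained affine sets, Chen, Sun and Zhang [5] proved an error bound with exponent $2^{-O(n^2)}$ and left its tightness open. If one may choose $n^2$ quadratic equations freely, the classical chain $x_{i+1}=x_i^2$ attains an exponent of this size (see [11]). The DISVP-PE offers no such freedom. It has $2n$ parameters, and no off-diagonal entry can be prescribed.

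We show that this extreme behavior occurs nevertheless. Let $\rho_n$ be the supremum of the $\rho$ for which the distance from the $k$th iterate to the solution set is $O(k^{-\rho})$, for every instance of order $n$ and every exact run whose gap tends to zero. We prove that
$$6^{-4n^2}\le\rho_n\le2^{-c_0n^2}\qquad(n\ge n_0),\tag{1.1}$$
where $c_0>0$ and $n_0$ are absolute constants.

The left inequality is an application of the gradient inequality of D'Acunto and Kurdyka [6], in the manner of [5,7]. The right inequality is the main contribution. It holds at an isolated solution and for an open set of starting matrices, so it occurs with positive probability under the random initialization of [4]. We do not claim that this probability is large, and our instances may have other, better conditioned solutions.

The notation is as follows. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $e$ is an all-ones vector, $e_i$ is a coordinate vector, and $\mathcal O(n)$ is the orthogonal group. The entrywise positive and negative parts of $A$ are $A_+$ and $A_-$. An interval of indices is a possibly empty set of consecutive integers. In Section 2, sizes described as *bounded* or as $O(p)$ involve only absolute constants. All other constants may depend on the instance, and constants in convergence rates may also depend on the run.

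Section 2 constructs the instances by a sequence of reformulations. Section 3 proves (1.1). Section 4 contains a small example and consequences for stopping rules and acceleration.

## 2. Reformulation

Put $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and
$$\mathcal M=\{U_1\Sigma U_2^T: U_1,U_2\in\mathcal O(n)\},\qquad \mathcal K=\{H\ge0: He=H^Te=e,\ H_{ii}=g_i\}.$$
We assume $\mathcal K\neq\emptyset$. The solution set is $\mathcal S=\mathcal M\cap\mathcal K$, and we write $f(H)=\operatorname{dist}(H,\mathcal M)$.

If $H=U_1\Sigma'U_2^T$ is an ordered singular value decomposition, then $P_{\mathcal M}(H)=U_1\Sigma U_2^T$ is a nearest point of $\mathcal M$ and $f(H)=\|\Sigma'-\Sigma\|$; see [4,20]. Any such decomposition may be used. The projection onto the polytope $\mathcal K$ is denoted by $P_{\mathcal K}$.

**Algorithm 1** (Chen [4]). Choose $H_0\in\mathbb R^{n\times n}$. For $k\ge0$, set
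$$M_{k+1}=P_{\mathcal M}(H_k),\qquad H_{k+1}=P_{\mathcal K}(M_{k+1}).$$

The property that slows this iteration down is the following.

**Definition 2.1.** Let $d>1$, and consider a system $z\in\mathcal Z$, $\phi(z)\ge0$, where $\phi$ is vector valued. A solution $z^*$ is *$d$-flat* if it is isolated among the solutions and there are points $z_j\in\mathcal Z\setminus\{z^*\}$ with
$$z_j\to z^*,\qquad \|\phi(z_j)_-\|=O(\|z_j-z^*\|^d).$$
We call $(z_j)$ a *flat sequence*. For the DISVP-PE we take $\mathcal Z=\mathcal K$ and $\phi=-f$.

Fix an integer $p\ge5$ and put
$$q=p+1,\qquad N=p+q,\qquad L=p^2,\qquad d=2^{L/2}.$$
We first build a system with a $d$-flat solution from three matrix products of order $N$. We then carry it into the DISVP-PE, increasing the matrix order by only a constant factor.

### 2.1. A chain of quadratic inequalities

The unknowns are $x_\ell,y_\ell$ for $0\le\ell\le L$. Set $x_\ell=y_\ell=0$ for all other integers $\ell$, and define
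$$B(a,b)=\sum_{s\in\mathbb Z}x_{a+ps}\,y_{b-qs}.$$
Consider the conditions
$$x_0\ge\dots\ge x_L\ge0,\qquad y_0\ge\dots\ge y_L\ge0,\tag{2.1}$$
$$x_\ell=y_\ell\quad\text{whenever } p-2 \text{ divides }\ell,\tag{2.2}$$
$$x_2\ge B(0,0),\qquad y_2\ge B(0,0),\tag{2.3}$$
$$B(\ell+1,\ell-2)\ge B(\ell,\ell),\quad B(\ell-2,\ell+1)\ge B(\ell,\ell)\qquad(2\le\ell\le L).\tag{2.4}$$
Here and below, a linear equality may be read as two inequalities.

**Lemma 2.1.** *Zero is the only solution of (2.1)–(2.4), and it is $d$-flat.*

**Proof.** A nonzero solution has $x_0=y_0>0$, so $x_2,y_2>0$ by (2.3). Let $a,b\ge2$ be the last indices with $x_a>0$ and $y_b>0$. By (2.1) and (2.2), $|a-b|\le p-3$.

Suppose $a\le b$. Then $B(a,a)\ge x_ay_a>0$. In $B(a+1,a-2)$, the $x$-factor vanishes for $s\ge0$. The $y$-factor vanishes for $s<0$, because $a-2+q>b$. This contradicts (2.4).

Suppose $b\le a$. Then $B(b,b)>0$. In $B(b-2,b+1)$, the $y$-factor vanishes for $s\le0$. The $x$-factor vanishes for $s>0$, because $b-2+p>a$. This again contradicts (2.4).

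For the flat sequence, take $x_\ell=y_\ell=t^{v_\ell}$ with $v_\ell=2^{\ell/2}$ and $t\downarrow0$. Conditions (2.1)–(2.3) hold, since $B(0,0)=t^2$. Every nonzero term of $B(\ell,\ell)$ with $s\neq0$ has a factor of index at least $\ell+2$. Hence
$$B(\ell,\ell)\le(L+1)t^{2v_\ell}.$$
For $2\le\ell<L$, both left sides in (2.4) are at least $t^{(\sqrt2+1/2)v_\ell}$. As $\sqrt2+1/2<2$, these inequalities hold for small $t$. The two inequalities with $\ell=L$ are violated by $O(t^{2d})$, while $\|(x,y)\|\ge t$. □

The sums $B(a,b)$ were chosen because they are entries of small matrix products. Suppressing the unwanted terms of a matrix product by powers of a small parameter is an idea familiar from Strassen's degeneration of matrix multiplication [18].

Number the rows and columns of an $N\times N$ matrix from $0$ to $N-1$. A *linear condition* on unknown matrices $X,X'$ is a family of inequalities
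$$\gamma X_{\pi_1(i),\pi_2(j)}+\gamma'X'_{\pi_3(i),\pi_4(j)}\ge0\qquad((i,j)\in\Omega).\tag{2.5}$$
Here $\gamma,\gamma'$ are real numbers, the $\pi_s$ are arbitrary maps of the index set to itself, and each column of $\Omega$ is a union of at most five intervals.

**Lemma 2.2.** *Zero is a $d$-flat solution of a system in nine $N\times N$ matrices consisting of three equations of the form $Z=XY$, which define $\mathcal Z$, and a bounded number of linear conditions.*

**Proof.** The integers $p,q,N$ are pairwise coprime. For $u\in\{0,1,-2\}$, define $X^u$ and $Y^u$ as follows. Whenever $0\le\ell+u\le L$, put

- $x_{\ell+u}$ in cell $(\ell\bmod p,\ \ell\bmod N)$ of $X^u$;
- $y_{\ell+u}$ in cell $(\ell\bmod N,\ \ell\bmod q)$ of $Y^u$.

These cells are distinct by the Chinese remainder theorem. All other entries are zero. Let $Z^{uv}=X^uY^v$ for $(u,v)=(0,0),(1,-2),(-2,1)$.

For $0\le\ell\le L$, the entry of $Z^{uv}$ in cell $(\ell\bmod p,\ell\bmod q)$ is the sum of $x_ay_b$ over those $a,b\in[0,L]$ for which
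$$a=\ell+u+ps,\qquad b=\ell+v-qs',\qquad ps\equiv-qs'\pmod N$$
with integers $s,s'$. The congruence says $s\equiv s'\pmod N$. Since $L+2<pq$, we have $|s|<q$ and $|s'|<p$, so $s=s'$. The entry is therefore $B(\ell+u,\ell+v)$.

In each of the three layouts, the cells belonging to an interval of values of $\ell$ meet every column in at most two cyclic intervals. This follows from $N\equiv1\pmod p$ for $X^u$, from $2q\equiv1\pmod N$ for $Y^u$, and from $q\equiv1\pmod p$ for $Z^{uv}$. Such sets of cells and their complements are thus admissible in (2.5). Hence linear conditions express the zero patterns of $X^0$ and $Y^0$, the inequalities (2.1) (comparing $X^0$ with $X^1$, and $Y^0$ with $Y^1$), and (2.4).

The matrices $X^u,Y^u$ are row and column permutations of $X^0,Y^0$, which is again expressed by (2.5). Each inequality in (2.3) needs a single cell. Finally, (2.2) consists of at most $p+4\le N$ equalities. They are obtained by taking $\Omega$ inside the diagonal and choosing the maps $\pi_s$ accordingly. Lemma 2.1 now applies. □

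### 2.2. Passing to an orthogonal matrix

A *test* is a pair $(w,J)$, where $w\in\mathbb R^m$ has a bounded number of nonzero entries and $J$ is an interval of indices.

**Lemma 2.3.** *There are $m=O(p)$ and a list of $O(p)$ tests such that $I$ is a $d$-flat solution of*
$$R\in\mathcal O(m),\qquad ((R-I)w)_i\ge0\quad\text{for every test }(w,J)\text{ and every } i\in J.\tag{2.6}$$

**Proof.** We first remove the row maps from (2.5). Put the nine unknowns in a group numbered $0$. Treat each product $Z=XY$, and each term $Y_{\pi(i),\pi'(j)}$ of a linear condition, separately. For each, create three new groups containing new unknowns $Y_1,Y_2,Y_3$, respectively, and impose
$$Y=Y_1^T,\qquad Y_1=Y_2^T,\qquad Y_2=Y_3^T.$$
In the case of a product, replace $Z=XY$ by $Z=XY_3^T$. In the case of a term, add an unknown $Y_4$ to the group of $Y_3$ and an unknown $Y'$ to group $0$. Impose $(Y_4)_{ji}=(Y_3)_{j,\pi(i)}$ for all $i,j$, together with $Y'=Y_4^T$, and replace the term by $Y'_{i,\pi'(j)}$.

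The number of unknown matrices remains bounded, and the system has two properties.

(i) Each scalar inequality involves only one group and one row index.

(ii) Two distinct groups are joined by at most one matrix equation. It can be written as $F_1G_1^T+F_2G_2^T=0$, where each $F_s$ is $\pm I$ or an unknown of the first group, and each $G_s$ is $\pm I$ or an unknown of the second. Each of the two terms contains an unknown.

The new unknowns are linear functions of the old ones. Hence zero is still $d$-flat, with $\mathcal Z$ defined by the equations in (ii). Write $\mathbf X$ for the list of all unknowns.

Form a block matrix $A(\mathbf X)$ with one block row $A_o(\mathbf X)$ for each group $o$. For each unknown, it has a block column containing that unknown in the row of its group. For each term $F_sG_s^T$ in (ii), it has a block column containing $F_s$ and $G_s$ in the rows of the two groups. All other blocks vanish. The equations in (ii) then say exactly that $A_oA_{o'}^T=0$ for $o\ne o'$.

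Each $A_o(0)A_o(0)^T$ is a multiple of $I$. Choose $\omega>0$ with $\omega^2$ larger than all these multiples. For $\mathbf X$ near zero, let $C_o(\mathbf X)$ be the lower triangular Cholesky factor of $\omega^2I-A_oA_o^T$, and set
$$R_1(\mathbf X)=\omega^{-1}\big[\,A(\mathbf X),\ \operatorname{diag}_o(C_o(\mathbf X))\,\big].$$
This matrix has $m=O(p)$ columns, and its rows are orthonormal when $\mathbf X\in\mathcal Z$.

The rows of $R_1(0)$ have disjoint supports of bounded size. Complete each row to an orthonormal basis on its support, and add the unused coordinate vectors. This gives an orthogonal matrix $R_0=\binom{R_1(0)}{K}$ with a bounded number of nonzero entries in each row and column.

Impose two requirements on $R=\binom{R_1}{R_2}\in\mathcal O(m)$.

- We have $\omega R_1=[A(\mathbf X),\operatorname{diag}_o(C_o)]$ for some $\mathbf X$ satisfying the linear conditions and some lower triangular matrices $C_o$.
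- The matrix $R_2K^T$ is upper triangular.

These amount to $O(p)$ conditions of the form $((R-R_0)w)_i\ge0$ for $i\in J$, where $(w,J)$ is a test. Indeed, fixing a block, equating two copies of an unknown, or imposing triangularity takes two such conditions per column. By (i), a linear condition takes at most five per column.

Suppose that $R$ is near $R_0$ and satisfies the requirements. Orthogonality gives the equations in (ii), so $\mathbf X=0$. Uniqueness of the Cholesky factor gives $R_1=R_1(0)$. Then $R_2K^T$ is orthogonal, triangular and near $I$, so it equals $I$. Thus $R=R_0$.

Given a flat sequence $\mathbf X_j$, complete $R_1(\mathbf X_j)$ by applying the Gram–Schmidt process to the rows of $K$. The resulting orthogonal matrices tend to $R_0$ and have distance at least $\|\mathbf X_j\|/\omega$ from it. Only the linear conditions can fail for them, and these fail by $O(\|\mathbf X_j\|^d)$. Hence $R_0$ is $d$-flat. Replacing $R$ by $RR_0^T$ and $w$ by $R_0w$ gives (2.6). □

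### 2.3. Passing to a nonnegative factorization

We next turn the tests into entrywise nonnegativity. The result is an isolated completely positive factorization. Local rigidity of such factorizations was studied by Krone and Kubjas [12].

**Lemma 2.4.** *There is a nonnegative $3m\times\nu$ matrix $V_0$ with $\nu=O(p)$ and $V_0e=e$ that has the following properties. Each column has sum at most $2$ and changes value only a bounded number of times from one entry to the next. Moreover, $V_0$ is a $d$-flat solution of $V\in\mathcal V$, $V\ge0$, where*
$$\mathcal V=\{V: V^TV=V_0^TV_0,\ Ve=e,\ \operatorname{diag}(VV^T)=\operatorname{diag}(V_0V_0^T)\}.$$

**Proof.** By adding $O(p)$ tests with $J=\emptyset$, we may assume that $\sum ww^T$ is a positive multiple of $I$. To do this, complete each nonzero $w$ to an orthogonal basis on its support, with all vectors of equal norm. The sum is then diagonal, and multiples of coordinate vectors equalize its entries. The number $\tau$ of tests now satisfies $m\le\tau=O(p)$. Rescale all the $w$ by one positive factor so that $|w_i|\le1/10$.

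Let $\mathbf 1$ be the all-ones vector of $\mathbb R^{3m}$, and put
$$\alpha=(0,2,1)^T,\qquad\beta=(2,0,1)^T,\qquad\xi=(1,1,-2)^T.$$
The space $\mathcal E=\operatorname{span}\{\alpha,\beta\}\otimes\mathbb R^m$ contains $\mathbf 1$, and $\mathcal E^\perp=\xi\otimes\mathbb R^m$. For each test, let $z$ be the indicator vector of the complement of $J$, and set
$$\hat w=\xi\otimes w,\qquad c=\alpha\otimes e+\beta\otimes(z-w/2).$$
Form the four columns
$$c+\hat w,\qquad c+\mathbf 1-\hat w,\qquad 2\cdot\mathbf 1+\hat w,\qquad\mathbf 1-\hat w.\tag{2.7}$$
The first has blocks $2z$, $2e+w$ and $e+z-5w/2$. The other three are positive.

The sum of all these columns is $\alpha\otimes u+\beta\otimes u'$, where $0<u_i,u_i'<5\tau$. Add the $2m$ columns $(5\tau-u_i)\alpha\otimes e_i$ and $(5\tau-u_i')\beta\otimes e_i$, and divide every column by $10\tau$. The resulting matrix $V_0$ has the stated size, sums and number of changes, and it has rank $3m$.

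Every $V\in\mathcal V$ equals $QV_0$ for a unique $Q\in\mathcal O(3m)$. We have $Q\mathbf 1=\mathbf 1$, and $\|Q-I\|$ is comparable to $\|V-V_0\|$. Suppose that $V\ge0$ is near $V_0$. The vectors $Q(\frac{\alpha+\beta}2\otimes e_i)$ are nonnegative, pairwise orthogonal and sum to $\mathbf 1$. They are therefore zero-one vectors. As $Q$ is near $I$, it fixes each $\frac{\alpha+\beta}2\otimes e_i$.

Both $Q(\alpha\otimes e_i)$ and $Q(\beta\otimes e_i)$ are nonnegative. It follows that $Q(\alpha\otimes e_i)=\alpha'\otimes e_i$, where $\|\alpha'\|=\|\alpha\|$ and $\alpha'$ lies in the hexagon $\{x\in[0,2]^3:e^Tx=3\}$. The vertices of this hexagon are the permutations of $\alpha$, and its other points have smaller norm. Hence $\alpha'=\alpha$. Thus $Q$ fixes $\mathcal E$ pointwise, which means that
$$Q=I+\tfrac16\xi\xi^T\otimes(R-I),\qquad R\in\mathcal O(m).\tag{2.8}$$
For such $Q$, the first block of $Q(c+\hat w)$ is $2z+(R-I)w$. So $R$ satisfies (2.6), and $R=I$. This proves isolation.

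Conversely, let $Q$ be given by (2.8). In the sum of the outer products of the columns (2.7), the mixed terms between $\mathcal E$ and $\mathcal E^\perp$ cancel, because $c-(c+\mathbf 1)+2\cdot\mathbf 1-\mathbf 1=0$. On $\mathcal E^\perp$, the matrix $V_0V_0^T$ is scalar by the choice of the tests. It therefore commutes with $Q$, so $QV_0\in\mathcal V$. For $R$ near $I$, the negative entries of $QV_0$ are exactly the violations in (2.6), divided by $10\tau$. A flat sequence for (2.6) thus gives one for $V_0$. □

### 2.4. Passing to singular values and a diagonal

It remains to encode the whole Gram matrix $V_0^TV_0$ in $O(p)$ numbers. We use the following error bound.

**Theorem 2.1** (Hoffman [10])**.** *If $\mathcal P=\{x:Ax=b,\ x\ge0\}$ is nonempty, there is a constant $C$ such that $\operatorname{dist}(x,\mathcal P)\le C\|x_-\|$ whenever $Ax=b$.*

**Theorem 2.2.** *There are absolute constants $c_0>0$ and $n_0$ such that, for every $n\ge n_0$, some instance of the DISVP-PE of order $n$ has a $2^{c_0n^2}$-flat solution.*

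**Proof.** We construct an instance of order $O(p)$ with a $d$-flat solution in five steps.

*Step 1: a sparse description of the Gram matrix.* Let $T$ be the matrix of order $3m$ with ones on the diagonal, $-1$ on the first subdiagonal, and zeros elsewhere. Each column of $TV_0$ has a bounded number of nonzero entries. Hence
$$G=\begin{pmatrix}0&(TV_0)^T\\TV_0&TT^T\end{pmatrix}$$
has $O(p)$ nonzero entries, with a bounded number in each of its first $\nu$ rows. Taking the Schur complement of $TT^T$ shows that
$$G+\operatorname{diag}(V^TV,0)\text{ has nullity }\nu\iff V^TV=V_0^TV_0.\tag{2.9}$$

*Step 2: the instance.* We build a matrix with $\nu+3m$ *primary* columns, indexed like those of $G$, followed by *auxiliary* columns. Let $a\in(0,1/2)\setminus\{1/4\}$ and $b=1-a$. A *bridge* with parameter $a$ between primary indices $k,k'$ consists of a new auxiliary column $h$ and the two rows
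$$ae_k^T+be_h^T,\qquad ae_{k'}^T+be_h^T.$$
It is a *loop* if $k=k'$. For a collection of bridges with rows $W_1$, put
$$W(V)=\begin{pmatrix}I\\W_1\\ [\,V\ \ 0\,]\end{pmatrix},\qquad s=W(V_0)^Te,\qquad D=\operatorname{diag}(s)^{-1},$$
$$\Gamma(V)=W(V)^TW(V)-\mu D^{-1},\qquad\mu=17/20.$$
The auxiliary block of $\Gamma(V)$ is diagonal. The entry belonging to a bridge is
$$\delta(a)=1+2b^2-\mu(1+2b)=2\left(\tfrac14-a\right)\left(\tfrac9{10}-a\right)\ne0.$$
We choose the bridges so that the Schur complement of this block is $G+\operatorname{diag}(V^TV,0)$ for every $V$.

A bridge with $k\ne k'$ contributes $\varphi(a)=-a^2b^2/\delta(a)$ to the entries $(k,k')$ and $(k',k)$ of the Schur complement, and changes no other off-diagonal entry. The function $\varphi$ tends to $-\infty$ as $a\uparrow1/4$ and to $+\infty$ as $a\downarrow1/4$. Thus $\varphi(a_1)+\varphi(a_2)$ takes every real value on $(0,\frac14)\times(\frac14,\frac12)$. Two bridges therefore produce each symmetric pair of nonzero off-diagonal entries of $G$.

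A loop at $k$ adds $2a$ to $s_k$ and adds $2a(a-\mu)+4\varphi(a)$ to the entry $(k,k)$. It changes no other entry of the Schur complement. Given $\Delta_k\ge1$, use two loops with parameters $(a_1,a_2)\in(0,\frac14)\times(\frac14,\frac12)$, and $\lceil8\Delta_k\rceil$ further loops with the common parameter
$$(\Delta_k-a_1-a_2)/\lceil8\Delta_k\rceil\in(0,1/8).$$
Together they increase $s_k$ by $2\Delta_k$. Their contribution to the entry $(k,k)$ is continuous in $(a_1,a_2)$ and unbounded in both directions, so it can be given the required value.

Before the loops are added, $s_1,\dots,s_\nu$ are bounded. We can therefore choose bounded $\Delta_k\ge1$ so that $s_1=\dots=s_\nu=:\bar s$. For the other primary indices, take $\Delta_k=1$. Now $W(V)$ has $n=O(p)$ rows. Also $s_k\ge3$ for primary $k$, and $1<s_h<3$ for auxiliary $h$.

Define
$$H(V)=W(V)DW(V)^T,\qquad H^*=H(V_0).$$
Since $W(V_0)e=e$, the matrix $H^*$ is doubly stochastic. It is positive semidefinite and has a positive diagonal. We take its singular values and diagonal as the data.

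*Step 3: nearby solutions have a nonnegative factor.* Let $H\in\mathcal S$ be near $H^*$, with singular value decomposition $H=\sum\sigma_iu_iv_i^T$. Since $\operatorname{tr}H=\operatorname{tr}H^*=\sum\sigma_i$, we have $u_i=v_i$ whenever $\sigma_i>0$. So $H$ is symmetric and has the same eigenvalues as $H^*$. In particular, its rank is the order of $D$.

Its leading block of that order is $D+E$, where $E\ge0$ is small and has zero diagonal. If $P$ is the corresponding block column, then $H=P(D+E)^{-1}P^T$ and $P^Te=e$. Consequently,
$$n=e^THe=e^T(D+E)^{-1}e=e^Ts-s^TEs+O(\|E\|^2).$$
Here $e^Ts=n$ and $s^TEs\ge\|E\|$, so $E=0$. Thus $H=W'DW'^T$, where $W'=PD^{-1}\ge0$ is near $W(V_0)$ and has leading block $I$. Moreover, $W'^Te=s$ and $W'e=He=e$.

*Step 4: the bridges cannot move.* Let $w$ be a row of $W'$ near a bridge row $ae_k^T+be_h^T$, and let $b'$ be the sum of its auxiliary entries. The prescribed diagonal gives
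$$\frac{a^2}{s_k}+\frac{b^2}{s_h}=\sum_i\frac{w_i^2}{s_i}\le\frac{(1-b')^2}{s_k}+\frac{b'^2}{s_h}.\tag{2.10}$$
To check the inequality, let $\varepsilon$ be the sum of the primary entries other than $w_k$. They contribute at most $\varepsilon^2$, whereas moving their mass to $w_k$ adds at least $2\varepsilon w_k/s_k$. The auxiliary entries are treated in the same way. Since these masses are small, equality requires $w$ to be supported on $\{k,h\}$.

The right side of (2.10) is strictly increasing in $b'$ near $b$, because $b/s_h>a/s_k$. Hence $b'\ge b$, with equality only if the row is unchanged. But $W'$ and $W(V_0)$ have the same column sums. It follows that every bridge row is unchanged and that the last $3m$ rows vanish outside the first $\nu$ columns.

Thus $W'=W(V)$ with $V\ge0$ and $Ve=e$. The last $3m$ diagonal entries of $H$ are those of $VV^T/\bar s$, so $V$ and $V_0$ have the same row norms. The multiplicity of $\mu$ as an eigenvalue of $H(V)$ is the nullity of $\Gamma(V)$. By (2.9) this multiplicity is $\nu$ for $H^*$, and hence also for $H$. Using (2.9) again gives $V\in\mathcal V$. By Lemma 2.4, $V=V_0$. So $H^*$ is isolated in $\mathcal S$.

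*Step 5: the flat sequence.* If $V\in\mathcal V$, then $V^Te=V^TVe=V_0^Te$ and $W(V)^TW(V)=W(V_0)^TW(V_0)$. Hence $H(V)$ lies in $\mathcal M$ and satisfies all the equations defining $\mathcal K$. Since $H(V_+)\ge0$, we have $\|H(V)_-\|=O(\|V_-\|)$.

Let $V_j$ be a flat sequence and put $A_j=P_{\mathcal K}(H(V_j))$. By Theorem 2.1,
$$f(A_j)\le\|A_j-H(V_j)\|=O(\|V_j-V_0\|^d).$$
The matrix $H(V)$ contains $V/\bar s$ as a block. Therefore $\|A_j-H^*\|\ge\|V_j-V_0\|/(2\bar s)$ for large $j$, and $H^*$ is $d$-flat.

The order of this instance is at most $C_0p$ for an absolute constant $C_0$. For an arbitrary large $n$, take $p=\lfloor n/C_0\rfloor$ and use the data of $H^*\oplus I$. The new set $\mathcal K$ consists of the matrices $H\oplus I$ with $H$ in the old one, so isolation and the flat sequence are preserved. Since $d=2^{p^2/2}$, the theorem follows. □

## 3. Convergence analysis

Write $a_k=\|H_k-M_k\|^2$ and $\eta_k=\|H_{k+1}-H_k\|$. Convexity of $\mathcal K$ gives the descent inequality of [4, (3.3)]: if $H_k\in\mathcal K$, then
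$$f(H_{k+1})^2\le a_{k+1}\le f(H_k)^2-\eta_k^2.\tag{3.1}$$
In particular, $a_{k+1}+\eta_k^2\le a_k$ for $k\ge1$. By the Cauchy–Schwarz inequality,
$$\sum_{i=k}^{j-1}\eta_i\le\sqrt{j-k}\,f(H_k)\qquad(H_k\in\mathcal K,\ j>k).\tag{3.2}$$

We first prove the guaranteed rate.

**Theorem 3.1** (D'Acunto and Kurdyka [6])**.** *Let $\Phi$ be a real polynomial of degree at most $3$ in at most $m$ variables, and put $\beta=3\cdot6^{m-1}$. Every point $\bar z$ has a neighborhood on which $\|\nabla\Phi(z)\|\ge c|\Phi(z)-\Phi(\bar z)|^{1-1/\beta}$ for some $c>0$.*

**Proposition 3.1.** *Let $\vartheta=6^{-4n^2}$, and fix an instance of order $n$.*

*(i) Every run of Algorithm 1 has a limit $\bar H\in\mathcal K$, and $\|H_k-\bar H\|=O(k^{-\vartheta})$. If $\|H_k-M_k\|\to0$, then $\bar H\in\mathcal S$.*

*(ii) There are $\varepsilon,C>0$ such that every run with $H_0\in\mathcal K$ and $f(H_0)<\varepsilon$ converges to a solution and satisfies $\sum_k\eta_k\le Cf(H_0)^\vartheta$.*

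**Proof.** For a face $\mathcal F$ of $\mathcal K$, consider
$$\Phi(H,U_1,U_2,\Lambda_1,\Lambda_2)=\|H\|^2+\|\Sigma\|^2-2\langle H,U_1\Sigma U_2^T\rangle+\sum_{i=1}^2\langle\Lambda_i,U_i^TU_i-I\rangle.$$
Here $H$ ranges over the affine hull of $\mathcal F$, the $U_i$ are arbitrary, and the $\Lambda_i$ are symmetric. This polynomial has degree at most $3$ and at most $4n^2$ variables. Put $\beta=3\cdot6^{4n^2-1}$.

Suppose that a step uses the decomposition $H_k=U_1\Sigma'U_2^T\in\mathcal K$, and that $H_{k+1}$ lies in the relative interior of $\mathcal F$. At the point $z=(H_{k+1},U_1,U_2,\Sigma'\Sigma,\Sigma'\Sigma)$ we have $\Phi(z)=a_{k+1}$. The derivatives in $\Lambda_i$ vanish. So does the derivative in $H$, since $H_{k+1}-M_{k+1}$ is orthogonal to $\mathcal F$. The remaining derivatives are
$$-2(H_{k+1}-H_k)U_2\Sigma,\qquad-2(H_{k+1}-H_k)^TU_1\Sigma.$$
Hence $\|\nabla\Phi(z)\|=O(\eta_k)$.

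All such points $z$ lie in a compact set. Fix $a\ge0$, and cover the part of this set where $\Phi=a$ by finitely many neighborhoods from Theorem 3.1. Doing so for every face gives $c,\varepsilon'>0$, independent of the run, such that
$$|a_{k+1}-a|<\varepsilon'\ \Longrightarrow\ \eta_k^2\ge c|a_{k+1}-a|^{2-2/\beta}.\tag{3.3}$$

For (i), take $a=\lim a_k$, $b_k=a_k-a$ and $\gamma=\beta/(\beta-2)$. For large $k$, (3.1) and (3.3) give
$$b_{k+1}+cb_{k+1}^{1+1/\gamma}\le b_k.$$
For large $C$, the sequence $Ck^{-\gamma}$ satisfies the reverse inequality. Induction therefore yields $b_k\le Ck^{-\gamma}$. Thus
$$\sum_{i=k}^{2k-1}\eta_i\le\sqrt{kb_k}=O(k^{-1/(\beta-2)}).$$
Summing over dyadic ranges gives $\sum_{i\ge k}\eta_i=O(k^{-\vartheta})$. Since $\mathcal M$ and $\mathcal K$ are closed, (i) follows.

For (ii), take $a=0$ and $f(H_0)^2<\min(\varepsilon',1)$. The same argument applies to $b_k=a_k$ from $k=1$, with constants independent of $H_0$. So $a_k\to0$ and, by (3.2), $\sum_i\eta_i\le\sqrt k f(H_0)+Ck^{-\vartheta}$ for every $k\ge1$. Choose $k=\lceil1/f(H_0)\rceil$. The case $f(H_0)=0$ is trivial. □

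A flat sequence immediately gives long delays, but each delay belongs to a different run. To obtain a single run that is slow for all time, we show that a thin region around the solution is invariant. The argument adapts to projections the idea of characteristic exponents, introduced for gradient flows by Kurdyka, Mostowski and Parusiński [13]. It uses cell decomposition, semialgebraic choice and Puiseux expansion, for which see [2,8].

Fix $H^*\in\mathcal S$ and write $r(H)=\|H-H^*\|$ and $H^+=P_{\mathcal K}(P_{\mathcal M}(H))$. The set $\mathcal M$ is an orbit of a compact Lie group, hence a compact smooth manifold. There is therefore an open ball $\mathcal B$ about $H^*$ on which $P_{\mathcal M}$ is single valued and Lipschitz, say with constant $\kappa\ge1$, and $f^2/2$ is smooth with gradient $H-P_{\mathcal M}(H)$.

**Lemma 3.1.** *Let $\lambda>1$ be irrational. There is $\delta>0$ such that, if $H\in\mathcal K$, $0<r(H)<\delta$ and $f(H)\le r(H)^\lambda$, then*
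$$r(H^+)\ge r(H)/2,\qquad f(H^+)\le r(H^+)^\lambda.$$

**Proof.** Abbreviate $r=r(H)$, $f=f(H)$ and $\eta=\|H^+-H\|$. By (3.1), $\eta\le f\le r^\lambda$. So $r(H^+)\ge r(1-r^{\lambda-1})$. For small $r$ this proves the first assertion, and also the second when $f\le r^\lambda/2$.

We claim that, for small $r$,
$$r^\lambda/2\le f\le r^\lambda\ \Longrightarrow\ \eta\ge2\lambda f^2/r.\tag{3.4}$$
This will finish the proof, because (3.1) and Bernoulli's inequality then give
$$f(H^+)^2\le r^{2\lambda}\Big(1-\frac{\eta^2}{f^2}\Big)\le r^{2\lambda}\Big(1-\frac{2\lambda\eta}r\Big)\le(r-\eta)^{2\lambda}\le r(H^+)^{2\lambda}.$$

For $A\in\mathcal K\cap\mathcal B$, let $\chi(A)$ be the norm of the component of $A-P_{\mathcal M}(A)$ parallel to the smallest face of $\mathcal K$ containing $A$. Since $H^+-P_{\mathcal M}(H)$ is orthogonal to the smallest face containing $H^+$, we have $\chi(H^+)\le\kappa\eta$.

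Suppose that (3.4) fails along a sequence with $r\to0$. Then $\eta=o(f)$, so $f(H^+)/f\to1$ and $r(H^+)/r\to1$. Hence $\log f(H^+)/\log r(H^+)\to\lambda$, and the points $H^+$ eventually lie in the semialgebraic set
$$\mathcal W=\{A\in\mathcal K\cap\mathcal B: r(A)\chi(A)\le3\lambda\kappa f(A)^2\}.$$

Consider the image of $\mathcal W\setminus\mathcal M$ under $A\mapsto(r(A),f(A))$. Over a small interval $0<t<t_0$ of the first coordinate, it is a finite union of graphs of semialgebraic functions and bands between such graphs. Each positive boundary function is asymptotic to a constant times a rational power of $t$. As $\lambda$ is irrational, a subsequence of our points lies in one band. The upper boundary of that band has exponent less than $\lambda$, and its lower boundary is zero or has exponent greater than $\lambda$. So there are rationals $\lambda_1<\lambda<\lambda_2$ such that the image contains every $(t,u)$ with $t>0$ small and $t^{\lambda_2}\le u\le t^{\lambda_1}$.

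On this region choose a semialgebraic map $A(t,u)\in\mathcal W$ with $r(A(t,u))=t$ and $f(A(t,u))=u$. By cell decomposition, the range of $u$ splits, apart from finitely many points, into open intervals whose number is bounded independently of $t$. On each of them, $A(t,\cdot)$ is $C^1$, has monotone entries, and stays in the relative interior of one face. Each entry varies by at most $2t$ on each interval. Therefore
$$\int_{t^{\lambda_2}}^{t^{\lambda_1}}\|\partial_uA\|\,du=O(t).$$
On the other hand, differentiating $f(A)^2/2=u^2/2$ gives
$$u\le\chi(A)\|\partial_uA\|\le3\lambda\kappa\,\frac{u^2}{t}\,\|\partial_uA\|.$$
The same integral is thus at least $(\lambda_2-\lambda_1)\,t\log(1/t)/(3\lambda\kappa)$. This is a contradiction as $t\to0$, and (3.4) follows. □

**Proposition 3.2.** *Let $H^*$ be a $d$-flat solution of the DISVP-PE and let $1<\lambda<d$. There is an open set $\mathcal U\subset\mathbb R^{n\times n}$, with $H^*$ in the closure of $\mathcal U\cap\mathcal K$, such that every run from $\mathcal U$ converges to $H^*$ and satisfies*
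$$\operatorname{dist}(H_k,\mathcal S)\ge ck^{-1/(2\lambda-2)}\qquad(k\ge1)$$
*for some $c>0$.*

**Proof.** Increasing $\lambda$ slightly, we may assume that it is irrational. Take $\delta$ from Lemma 3.1, so small that there is no other solution within distance $3\delta$ of $H^*$. By Proposition 3.1(ii), there is $\delta'>0$ such that a run with $r(H_1)<\delta'$ satisfies $r(H_k)<\delta$ for all $k\ge1$ and converges to $H^*$. Put
$$\mathcal U=\{H\in\mathcal B: 0<r(H^+)<\delta',\ f(H^+)<r(H^+)^\lambda\}.$$
This set is open. For a flat sequence $A_j$, (3.1) gives $f(A_j^+)\le f(A_j)=o(r(A_j)^\lambda)$ and $r(A_j^+)/r(A_j)\to1$. So $A_j\in\mathcal U$ for large $j$.

Let $H_0\in\mathcal U$ and $r_k=r(H_k)=\operatorname{dist}(H_k,\mathcal S)$ for $k\ge1$. By Lemma 3.1, $f(H_k)\le r_k^\lambda$ and $r_{k+1}\ge r_k/2>0$ for all $k\ge1$.

It suffices to consider indices $j$ with $r_j\le r_1/2$. Let $k<j$ be the last index with $r_k\ge2r_j$. Then $r_k\le2r_{k+1}<4r_j$, and (3.2) gives
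$$r_j\le r_k-r_j\le\sqrt j\,r_k^\lambda\le\sqrt j\,(4r_j)^\lambda.$$
Hence $r_j^{\lambda-1}\ge4^{-\lambda}j^{-1/2}$. □

We can now state the main result.

**Theorem 3.2.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. For every $n\ge n_0$, there are an instance of the DISVP-PE of order $n$, an isolated solution $H^*$, and an open set $\mathcal U\subset\mathbb R^{n\times n}$ meeting $\mathcal K$, such that every run of Algorithm 1 from $\mathcal U$ converges to $H^*$ and satisfies*
$$\operatorname{dist}(H_k,\mathcal S)\ge c\,k^{-2^{-c_0n^2}}\qquad(k\ge1)$$
*for some $c>0$. Consequently (1.1) holds, and $\rho_n=2^{-\Theta(n^2)}$.*

**Proof.** Take the instance of Theorem 2.2, with $d=2^{c_0n^2}>2$. Apply Proposition 3.2 with $\lambda=1+d/2$. Along these runs $f(H_k)\to0$, so the gap $\|H_k-M_k\|$ tends to zero by (3.1). This gives the right inequality in (1.1). The left one is Proposition 3.1(i). □

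Since $\mathcal K\subset[0,1]^{n\times n}$, a starting matrix with independent uniform entries in $[0,1]$ lies in $\mathcal U$ with positive probability.

## 4. Examples

The first example can be computed exactly. It shows that Proposition 3.2 does not extend in general to $\lambda>d$.

**Example 4.1.** Let $n=3$, $\sigma=(1,s,s)$ and $g_i=(1+2s)/3$, where $0<s<1$. Put
$$\Pi=I-\tfrac13ee^T,\qquad Q=\frac1{\sqrt3}\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
Then $\mathcal K$ consists of the matrices $A(t)=\frac13ee^T+s\Pi+tQ$ with $|t|\le(1-s)/\sqrt3$. Since $Q^TQ=\Pi$, their singular values are $1$ and $\sqrt{s^2+t^2}$, the latter twice. Thus $A(0)$ is the unique solution, and it is $2$-flat.

One step of Algorithm 1 sends $t$ to $st/\sqrt{s^2+t^2}$. Hence $t_k^{-2}=t_0^{-2}+k/s^2$ whenever $t_0\ne0$, and the error is asymptotic to $\sqrt2\,s\,k^{-1/2}$.

In the next two examples, $A_j$ is the flat sequence of Theorem 2.2 and $d=2^{c_0n^2}$.

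**Example 4.2.** On $\mathcal K$, the stopping rule of [4, (4.1)] reduces to $f(H)\le\epsilon$. For every feasible instance, Proposition 3.1(ii) and the boundedness of $\mathcal K$ give
$$\operatorname{dist}(H,\mathcal S)\le Cf(H)^{6^{-4n^2}}\qquad(H\in\mathcal K).$$
For the instance of Theorem 2.2 and large $j$,
$$\operatorname{dist}(A_j,\mathcal S)\ge c\,f(A_j)^{2^{-c_0n^2}},\qquad 0<f(A_j)\to0.$$
So the worst-case error bound exponent is $2^{-\Theta(n^2)}$. This limitation does not depend on the algorithm, because $A_j$ is an exact solution of a problem with the same diagonal and with singular values perturbed by only $f(A_j)$.

**Example 4.3.** Chen [4, Section 5] asks how the method can be accelerated. Put $\operatorname{res}(H)=f(H)+\operatorname{dist}(H,\mathcal K)$ and fix $\omega\ge1$. Consider any sequence that satisfies, for $k\ge1$,
$$H_k=H_0+\sum_{i<k}t_{ki}(H_i^+-H_i),\qquad|t_{ki}|\le\omega k^\omega,\qquad\operatorname{res}(H_k)\le\omega k^\omega\operatorname{res}(H_0).$$
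This covers extrapolation with polynomially bounded step lengths, and heavy-ball momentum with coefficients in $[0,1]$, provided that the residual obeys the last bound.

As $P_{\mathcal K}$ is nonexpansive, $\|H^+-H\|\le\operatorname{res}(H)$. Hence
$$\|H_k-H_0\|\le\omega^2k^{2\omega+1}\operatorname{res}(H_0).$$
Start from $H_0=A_j$ with $j$ large, and let $\epsilon=\operatorname{dist}(A_j,\mathcal S)$. Then $\operatorname{res}(H_0)=O(\epsilon^d)$. Halving the error therefore takes at least $c\,\epsilon^{-(d-1)/(2\omega+1)}$ iterations, with $c>0$ independent of $j$. For fixed $\omega$, this exponent is still $2^{\Omega(n^2)}$.

## 5. Conclusion

The convergence theorem of [4] can be strengthened to a polynomial rate for the whole sequence, and the best exponent valid for all instances of order $n$ is $2^{-\Theta(n^2)}$. The obstruction occurs at an isolated solution and for an open set of starting matrices, with only the singular values and a positive diagonal prescribed.

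The constant $c_0$ is small and has not been optimized. Our instances have repeated singular values, so they say nothing about generic data. Two questions remain open: the worst exponent for distinct singular values, and whether methods outside the class of Example 4.3, such as unrestricted line searches, can do substantially better.
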